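# The Computational Price of Optimal Sequential Testing Under Integral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A level-$\alpha$ sequential test of an integral constraint needs at least $\log(1/\alpha)/\mathrm{KL_{inf}}$ observations on average, and the dual form of $\mathrm{KL_{inf}}$ yields tests that attain this bound as $\alpha\downarrow0$. We ask how much of this optimality survives when the test must run in time polynomial in the dimension. We show that the bound is efficiently attainable if and only if linear combinations of the constraint functions can be maximized by a fully polynomial approximation scheme. For constraints that can be replicated, the correspondence also preserves approximation ratios.

Our main application is testing $\mathbb E[UV^T]=0$ for bounded or binary vectors $U,V$. Here the best efficient tests need $K_G$ times as many observations as the best unrestricted tests, where $K_G$ is Grothendieck's constant. The lower bound applies to all efficient tests, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and the Unique Games Conjecture. We also exhibit a gap at fixed $\alpha$: testing the mean and covariance of a nonnegative vector takes polynomially many observations, but not if the test is efficient.

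## 1 Introduction

Let $X_1,X_2,\ldots$ be i.i.d. with unknown law $P$ on a box $\mathcal X\subset\mathbb R^K$, by default $[-1,1]^K$, and let $g:\mathcal X\to\mathbb R^J$ be Lipschitz. A level-$\alpha$ test of the constraint $\mathbb E[g(X)]=0$ is a stopping time $\tau$ with $Q(\tau<\infty)\le\alpha$ for every law $Q$ satisfying the constraint. We call such laws *null*. Every level-$\alpha$ test obeys

$$\mathbb E_P[\tau]\ \ge\ \frac{\log(1/\alpha)}{I(P)},\qquad\text{where}\quad I(P)=\inf\{\mathrm{KL}(P,Q):\mathbb E_Q[g]=0\}\tag{1}$$

is the minimum divergence known as $\mathrm{KL_{inf}}$ [2, 15]. Shekhar and Agrawal [28, Theorem 3.7] derived its dual. If $0$ is interior to $M=\operatorname{conv}g(\mathcal X)$, their formula reads, after optimizing the scale variable,

$$I(P)=\max_{\lambda\in\Lambda}\mathbb E_P\log(1-\langle\lambda,g(X)\rangle),\qquad\Lambda=\{\lambda:h(\lambda)\le1\},\qquad h(a)=\max_{x\in\mathcal X}\langle a,g(x)\rangle.\tag{2}$$

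Each $\lambda\in\Lambda$ is a fair bet against the null, and averaging over these bets attains (1) as $\alpha\downarrow0$. The stated purpose of such duals in [28] is to turn lower bounds into tractable procedures.

For the mean constraint $g(x)=x-\mu$ this succeeds, because $h$ has a closed form. The next simplest case is $X=(U,V)$ with the orthogonality condition $\mathbb E[UV^T]=0$. Here $h(A)=\max_{u,v}u^TAv$ is NP-hard to compute, so the dual domain is hard to recognize. This fact alone says nothing about tests. The hypothesis has no input other than the dimension, the test sees only random data, and it need not bet or evaluate (2). We show that the obstruction nevertheless binds every test, and we determine its cost in observations.

### 1.1 Related Work and Overview of Our Results

The dual (2) goes back to Honda and Takemura [17] for bounded means. Duality for arbitrary nulls is developed in [20], and the attainability of bounds like (1) is studied in [2, 12]. These results do not limit running time. When the statistic is expensive, it has been replaced by a tractable lower bound [27], in the spirit of the trade-offs in [9]. To our knowledge, it was not known whether the resulting loss is ever necessary.

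Moment problems are known to be NP-hard [6, 13]. Singh and Vishnoi [29] showed that maximum entropy, which is divergence minimization in the *first* argument, is equivalent to counting. Those results concern computation from an explicit input. Lower bounds on the sample size of efficient tests usually rest on average-case conjectures [5], as do the precise error rates of Moitra and Wein [23] for the spiked Wigner model. The closest precedent for our reductions is Bezáková et al. [7], who derive hardness of identity testing from $\mathsf{RP}\ne\mathsf{NP}$ by running a tester on simulated data. There, the hard instance is part of the null model. In our main theorem the null is fixed, the instance is carried by the data, and the ratio is exact.

**Overview of our results.** Informally, an efficient test has *ratio* $\rho$ if it meets (1) up to a factor $\rho$ and a polynomial additive term.

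1. Ratio one is attainable exactly when $h$ has a fully polynomial randomized approximation scheme (Theorem 2.7).
2. Maximizing $\langle a,g\rangle$ within a factor $\rho$ gives a test of ratio $\rho$ (Theorem 3.1). For constraints that can be replicated, a test of ratio $\rho$ approximates $h$ within $\rho$ (Theorem 3.4).
3. For $\mathbb E[UV^T]=0$, the infimum of attainable ratios is $K_G\in(1.67,1.79)$ (Theorem 4.1). For third moments no constant is attainable (Proposition 4.2).
4. At fixed $\alpha$, the sample size of efficient tests of a mean and covariance on $[0,R]^K$ must grow like $R^{2-o(1)}$, and $R^2$ suffices. Unrestricted tests do not pay for the range at all (Theorem 4.3).

The impossibility results are conditional on worst-case complexity assumptions. Only the sharp constant $K_G$ uses the Unique Games Conjecture [18]. A proof of that conjecture was announced in 2026 [25], but we keep it as an explicit hypothesis.

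**Organization.** Section 2 treats ratio one, Section 3 treats general ratios, and Section 4 contains the applications. The proofs are in the appendices.

## 2 Warmup: Attaining the $\mathrm{KL_{inf}}$ Bound Efficiently

A *family* is a set of constraints, each described by a string whose length we denote by $s$. Dimensions are written in unary, and $\|\cdot\|$ is the Euclidean norm. Except in Theorem 4.3, all families satisfy the following effective form of the interior condition in (2).

**Assumption 2.1.** The function $g$ takes rational values at rational points and can be evaluated in polynomial time. In polynomial time one can also compute integers $K,J,B\le\mathrm{poly}(s)$ and list the rational atoms and weights of a null law $Q_0$, such that $g$ is $B$-Lipschitz, $\|g\|\le B$, and $\Sigma:=\mathbb E_{Q_0}[gg^T]\succeq\mathrm{Id}$.

For $\|y\|\le1/B$, define the probability measure

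$$Q_y=(1+\langle\Sigma^{-1}y,g\rangle)\,Q_0,\qquad\text{so that}\quad\mathbb E_{Q_y}[g]=y.\tag{3}$$

The map $y\mapsto Q_y$ plays the role of the mean-preserving channel of [28]. It shows that $M$ contains the ball of radius $1/B$, so $\Lambda$ lies in the ball of radius $B$. Together with Pinsker's inequality, this gives

$$\frac{\|a\|}{B}\le h(a)\le B\|a\|,\qquad\frac{\|\mathbb E_Pg\|^2}{2B^2}\le I(P)\le\log(1+B^2)\le B^2.\tag{4}$$

Throughout, $\rho=\rho(s)\ge1$ is nondecreasing and polynomially bounded.

**Definition 2.2.** An *efficient test* is a randomized algorithm that receives a constraint and integers $L,m\ge1$. After $n$ observations, whose binary digits it may read, it decides in time $\mathrm{poly}(s,L,m,n)$ whether to stop. Its stopping time $\tau$ must have level $e^{-L}$. It has *ratio* $\rho$ if, for some polynomial $b\ge1$,

$$\mathbb E_P[\tau]\le\Big(1+\frac1m\Big)\frac{\rho L}{I(P)}+b(s,m)\qquad\text{whenever }I(P)\ge\frac1m.\tag{5}$$

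The *price* of a family is the infimum of the constant ratios of its efficient tests.

**Remark 2.3.** The input $m$ is only a convenience. Starting the $m$-th test at time $m$ with level $e^{-L-m}$, for every $m$, gives a single power-one test with $\limsup_{L\to\infty}\mathbb E_P[\tau]/L\le\rho/I(P)$. It is essential that $b$ be polynomial. Otherwise a test could discard exponentially many observations while it performs an exhaustive search.

Without a limit on running time, ratio one is always attainable. This follows from the known mixture argument [1, 11], which we record in the form we need.

**Proposition 2.4.** *There is a level-$e^{-L}$ test such that, whenever $I(P)>0$ and $\epsilon\in(0,1)$,*

$$\mathbb E_P[\tau]\le\frac{L+J\log\big(1+1/(\epsilon I(P))\big)+\log(1+B^2)}{(1-\epsilon)I(P)}.$$

Our lower bounds start from the observation that a good test measures $I(P)$. Its level prevents it from stopping early, and (5) prevents it from stopping late.

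**Lemma 2.5.** *Suppose there is an efficient test of ratio $\rho$. Given $\epsilon\in(0,1)$ and samples from a law $P$ with $I(P)\ge\epsilon$, one can compute in time $\mathrm{poly}(s,1/\epsilon)$ a number $\hat I$ such that, with probability at least $3/4$,*

$$(1-\epsilon)I(P)/\rho\le\hat I\le(1+\epsilon)I(P).$$

*This remains true if the level condition is weakened to $Q(\tau\le n)\le ne^{-L}$ for all $n$ and all null $Q$.*

For example, take the single constraint $g(u,v)=u^TAv$ and let $\|A\|_{\infty\to1}$ be its maximum. Then (2) gives $I(\delta_x)=\log(1+|g(x)|/\|A\|_{\infty\to1})$, so the stopping time on constant data reveals this norm. To state the general result, we distinguish approximating a value from finding a solution.

**Definition 2.6.** Consider randomized algorithms that receive a constraint, a rational vector $a$ and an integer $m$. They must run in time polynomial in $s$, $m$ and the length of $a$, and succeed with probability at least $1-e^{-m}$.

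- A *$\rho$-estimator* returns $\hat h$ with $h(a)\le\hat h\le(1+1/m)\rho\,h(a)$.
- A *$\rho$-maximizer* returns a rational $y\in M$ with $(1+1/m)\rho\,\langle a,y\rangle\ge h(a)$.

A $1$-estimator is a fully polynomial randomized approximation scheme for $h$.

**Theorem 2.7.** *For every family, the following are equivalent: (i) there is an efficient test of ratio one; (ii) there is a $1$-estimator; (iii) there is a $1$-maximizer.*

The main step (Appendix B.3) is to run the test on the law $(1-\langle\theta,g\rangle)Q_0$. The closest null to this law is $Q_0$ exactly when $\theta\in\Lambda$, so the stopping time decides membership in the dual domain.

## 3 The General Ratio-Preserving Argument

We first show that approximate maximization costs no more in observations than it does in objective value.

**Theorem 3.1.** *Let $\rho(s)$ be rational and computable in polynomial time. A family with a $\rho$-maximizer has an efficient test of ratio $\rho$. In particular, every family has an efficient test of ratio $JB^2$.*

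The test (Appendix C.1) chooses its bets by online gradient ascent [30]. In place of projections it takes corrective steps supplied by the maximizer, as Garber and Kretzu [14] do with a separation oracle. It then shrinks each bet by about $\rho$.

The converse needs a new construction. The argument for Theorem 2.7 detects only an inverse polynomial change in $I(P)$, so it says nothing about ratio $1.01$. We want a law, easy to sample, whose minimum divergence is proportional to $1/h(a)$. We build it on several copies of the sample space.

**Definition 3.2.** A family $\mathcal G$ *contains copies of* a family $\mathcal F$ if the following holds. From a constraint $g\in\mathcal F$ on $\mathcal X$ and an integer $N$, one can compute in time $\mathrm{poly}(s,N)$ a constraint $G\in\mathcal G$ on $\mathcal X^N$ and a polynomial-time channel $\mathcal K$ from $\mathcal X^N$ to itself, such that:

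- (a) the coordinates of $g(x^1),\ldots,g(x^N)$ are among the coordinates of $G(x^1,\ldots,x^N)$;
- (b) $\mathcal K$ leaves the values of these coordinates unchanged, and gives every other coordinate of $G$ conditional mean zero.

Fix a rational $a$ with $1\le\|a\|\le2$ and a rational $\epsilon\in(0,1/4]$. Set

$$\delta=\frac{\epsilon^2}{8JB^7},\qquad N=\Big\lceil\frac{4B^2}{\delta^2}\Big\rceil,\qquad Y=\frac{\Pi Z}{2B}-\frac{\delta a}{\|a\|^2}.\tag{6}$$

Here $Z$ is uniform on $\{\pm e_1,\ldots,\pm e_J\}$, and $\Pi$ is the orthogonal projection onto $a^\perp$. Note that $\|Y\|\le1/B$. Given $Z$, draw $X^1,\ldots,X^N$ independently from $Q_Y$ and pass the result through $\mathcal K$. Let $P_a$ be the law of the output, which we regard as a single observation.

**Lemma 3.3.** *The minimum divergence of $P_a$ from the constraint $G$ satisfies*

$$(1-2\epsilon)\frac{\delta}{h(a)}\le I(P_a)\le(1+\epsilon)\frac{\delta}{h(a)}.$$

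The latent mean $Y$ is noisy in every direction orthogonal to $a$ and constant in the direction $a$. The noise makes all bets unprofitable except those nearly parallel to $a$, and the largest permitted multiple of $a$ is $a/h(a)$. On the primal side, a nearly closest null hides a small mass at a maximizer of $\langle a,g\rangle$. Sampling $P_a$ requires no knowledge of this point. The details are in Appendix C.2.

**Theorem 3.4.** *Suppose $\mathcal G$ contains copies of $\mathcal F$ and has an efficient test of ratio $\rho$. Then for constraints in $\mathcal F$, the value $h(a)$ can be approximated within a factor $(1+1/m)\rho(s')$ in randomized polynomial time, where $s'\le\mathrm{poly}(s,m)$. Consequently, every family that contains copies of itself satisfies*

$$\inf\{\rho:\text{a $\rho$-estimator exists}\}\ \le\ \text{price}\ \le\ \inf\{\rho:\text{a $\rho$-maximizer exists}\},$$

*where both infima are over constants.*

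For such a family, any matching pair of an approximation algorithm and a hardness theorem determines the price exactly.

## 4 Statistical Applications

**Testing orthogonality.** Let $X=(U,V)\in[-1,1]^k\times[-1,1]^k$ and $g=UV^T$. For binary data, the null says that each bit of $U$ agrees with each bit of $V$ with probability one half.

**Theorem 4.1.** *For the hypothesis $\mathbb E[UV^T]=0$, the following hold.*

1. *For every $\rho>K_G$, there is an efficient test of ratio $\rho$.*
2. *If $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no efficient test has a constant ratio below $\pi/2$.*
3. *If in addition the Unique Games Conjecture holds, none has a constant ratio below $K_G$. The price is then exactly $K_G$.*

*The same statements hold if all laws are restricted to $\{-1,1\}^{2k}$.*

**Other moment constraints.** The price is infinite for several equally familiar hypotheses.

**Proposition 4.2.** *There is a constant $c>0$ for which the following hold.*

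1. *For $\mathbb E[X]=0$ and $\operatorname{Cov}(X)=\mathrm{Id}/3$ on $[-1,1]^K$, ratio $O(\log K)$ is efficiently attainable. Ratio $O((\log K)^c)$ is not, unless $\mathsf{NP}$ has randomized quasi-polynomial algorithms.*
2. *For $\mathbb E[U\otimes V\otimes W]=0$ on $[-1,1]^{3k}$, ratio $O(\sqrt k)$ is efficiently attainable. No constant is, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*
3. *Given a graph and $p=2^{-j}$, with $j\ge1$ and $1/p$ in unary, consider the hypothesis on $[0,1]^K$ that all means equal $p$ and adjacent coordinates are uncorrelated. Ratio $O(s^c)$ is not efficiently attainable, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

**Fixed level and large domains.** The preceding lower bounds take $\log(1/\alpha)$ polynomial in the dimension. The next one holds at any fixed level. It also bears on the extension to noncompact domains proposed in [28].

**Theorem 4.3.** *Fix $\alpha\in(0,1)$. Consider the hypothesis $\mathbb E[X]=\mathbf 1$, $\operatorname{Cov}(X)=\mathrm{Id}$ on $[0,R]^K$, where $R\ge3$ is an integer or $R=\infty$ denotes the nonnegative orthant. Consider level-$\alpha$ tests and all alternatives $P$ supported on $[0,3]^K$ with $I=I(P)>0$. Call a test efficient if step $n$ takes time $\mathrm{poly}(K,R,n)$, or $\mathrm{poly}(K,n)$ when $R=\infty$.*

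1. *Some test has $\mathbb E_P[\tau]=O\big(K^2\log(2+1/I)/I\big)$, uniformly in $R\le\infty$.*
2. *For $R<\infty$, some efficient test has $\mathbb E_P[\tau]\le R^2\,\mathrm{poly}(K,1/I)$.*
3. *Suppose $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Then for no $\gamma>0$ does an efficient test have $\mathbb E_P[\tau]\le R^{2-\gamma}\,\mathrm{poly}(K,1/I)$ for all finite $R$. For $R=\infty$, no efficient test has $\mathbb E_P[\tau]\le\mathrm{poly}(K,1/I)$.*

**Confidence sequences and change detection.** If a confidence sequence for $\mathbb E[g]$ has a polynomial-time membership check, the first time it excludes $0$ is an efficient test. Our lower bounds therefore apply to that time.

Define an *efficient change detector* as in Definition 2.2, with two changes. The level condition becomes $Q(\tau\le n)\le ne^{-L}$ for all $n$ and all null $Q$. In (5), $\mathbb E_P[\tau]$ is replaced by Lorden's worst-case delay [22] for a change from a null law to $P$ after any number $T\ge0$ of observations.

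**Corollary 4.4.** *Theorems 2.7, 3.1, 3.4 and 4.1 and Proposition 4.2 also hold for change detectors.*

*Proof.* The lower bounds use a test only through Lemma 2.5, which applies to a detector with $T=0$. For the upper bounds, start a fresh test at every time and stop when any of them stops [22]. A union bound controls false alarms, and the test started at time $T+1$ controls the delay. ∎

## 5 Conclusion and Future Work

A finite-dimensional dual makes the $\mathrm{KL_{inf}}$ bound attainable. Whether it is efficiently attainable depends on the problem of maximizing combinations of the constraint functions. For replicable constraints, the hardness of that problem is paid in observations, factor for factor.

Two limitations remain. Theorem 3.4 does not identify the price if estimating $h$ is easier than finding a near-maximizer. Also, the alternatives $P_a$ have inverse polynomial divergence, so Theorem 4.1 does not address tests designed only for strong signals.

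## References

[1] S. Agrawal, W. Koolen, S. Juneja. Optimal best-arm identification methods for tail-risk measures. NeurIPS, 2021.

[2] S. Agrawal, A. Ram, A. Ramdas. On stopping times of power-one sequential tests: tight lower and upper bounds. arXiv:2504.19952.

[3] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput., 2006.

[4] S. Arora, E. Berger, E. Hazan, G. Kindler, M. Safra. On non-approximability for quadratic programs. FOCS, 2005.

[5] Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.

[6] D. Bertsimas, I. Popescu. Optimal inequalities in probability theory: a convex optimization approach. SIAM J. Optim., 2005.

[7] I. Bezáková, A. Blanca, Z. Chen, D. Štefankovič, E. Vigoda. Lower bounds for testing graphical models: colorings and antiferromagnetic Ising models. JMLR, 2020.

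[8] J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. Theory Comput., 2017.

[9] V. Chandrasekaran, M. Jordan. Computational and statistical tradeoffs via convex relaxation. PNAS, 2013.

[10] M. Charikar, A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. FOCS, 2004.

[11] T. Cover. Universal portfolios. Math. Finance, 1991.

[12] R. Degenne, G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

[13] P. Dickinson, L. Gijben. On the computational complexity of membership problems for the completely positive cone and its dual. Comput. Optim. Appl., 2014.

[14] D. Garber, B. Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. COLT, 2022.

[15] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. Math. Oper. Res., 2019.

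[16] J. Håstad. Some optimal inapproximability results. J. ACM, 2001.

[17] J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. COLT, 2010.

[18] S. Khot. On the power of unique 2-prover 1-round games. STOC, 2002.

[19] S. Khot, A. Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. SIAM J. Comput., 2008.

[20] M. Larsson, A. Ramdas, J. Ruf. The numeraire e-variable and reverse information projection. Ann. Statist., 2025.

[21] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018; arXiv:1706.07357.

[22] G. Lorden. Procedures for reacting to a change in distribution. Ann. Math. Statist., 1971.

[23] A. Moitra, A. Wein. Precise error rates for computationally efficient testing. arXiv:2311.00289.

[24] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math., 1965.

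[25] OpenAI. Preprint on the Unique Games Conjecture. github.com/openai/math, 2026.

[26] P. Raghavendra, D. Steurer. Towards computing the Grothendieck constant. SODA, 2009.

[27] A. Sethi, K. S. Sagar, S. Agrawal, D. Basu, P. N. Karthik. Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587.

[28] S. Shekhar, S. Agrawal. Dual representation of minimum divergence under integral constraints. arXiv:2603.21027.

[29] M. Singh, N. Vishnoi. Entropy, optimization and counting. STOC, 2014.

[30] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[31] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. Theory Comput., 2007.

## A Additional Background

Laws with rational weights are sampled exactly by rejection, in expected polynomial time. Success probabilities are amplified by repetition. We often use $\log(1+w)\ge w-w^2$ for $w\ge-1/2$.

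**Fact A.1 (Sequential tools).**

1. If $W\ge0$ and $\mathbb E_QW\le1$, then $\mathrm{KL}(P,Q)\ge\mathbb E_P\log W$.
2. If $\sigma$ is a bounded, possibly randomized, stopping time and the event $E$ is determined at time $\sigma$, then $\mathbb E_P[\sigma]\,\mathrm{KL}(P,Q)\ge P(E)\log(1/Q(E))-\log2$ [15].
3. A random walk whose i.i.d. increments have mean $\mu>0$ and are at most $c$ reaches a level $x>0$ in expected time at most $(x+c)/\mu$, by Wald's identity.

**Fact A.2 (Grothendieck's problem).** Let $M=\operatorname{conv}\{uv^T:u,v\in[-1,1]^k\}$. Let $\mathcal R$ be the set of matrices $(\langle u_i,v_j\rangle)$ formed from vectors of norm at most one. The constant $K_G$ is the least number such that $M\subseteq\mathcal R\subseteq K_GM$ for all $k$. Linear optimization over $\mathcal R$ is a semidefinite program [3]. Approximating $\max_{u,v}u^TAv$ within a constant below $\pi/2$ is NP-hard (square the norm in [8, Theorem 1.3]). Under the Unique Games Conjecture, the same holds for every constant below $K_G$ [26].

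**Fact A.3 (Other approximation results).**

1. The maximum of $\sum_{i<j}a_{ij}x_ix_j$ over $\{-1,1\}^K$ can be attained within $O(\log K)$ in randomized polynomial time [10]. For some $c>0$, approximating it within $(\log K)^c$ is NP-hard under quasi-polynomial reductions [4].
2. Approximating the maximum of a homogeneous multilinear cubic over $\{-1,1\}^K$ within any constant is NP-hard [16].
3. Approximating the independence number of a $K$-vertex graph within $\sqrt K$ is NP-hard [31].

**Fact A.4 (Optimization from membership [21, Theorem 21]).** Let $S$ be a convex subset of the unit ball of $\mathbb R^d$ that contains a known ball of radius $r$. Suppose that points of $S$ can be distinguished from points at distance more than $\beta$ from $S$ in randomized time $\mathrm{poly}(d,1/\beta)$. Then a unit linear functional can be maximized over $S$ to additive accuracy $\epsilon$ in randomized time $\mathrm{poly}(d,1/r,1/\epsilon)$.

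## B Deferred Proofs from Section 2

### B.1 Proof of Proposition 2.4

Let $W_n$ be the average of $\prod_{t\le n}(1-\langle\lambda,g(X_t)\rangle)$ over $\lambda$ uniform on $\Lambda$. Under every null law, $W_n$ is a nonnegative martingale with mean one. Stopping when $W_n\ge e^L$ therefore has level $e^{-L}$, by Ville's inequality.

Let $\lambda^*$ attain (2), write $I=I(P)$, and put $\kappa=1-e^{-\epsilon I}$. Then $1/\kappa\le1+1/(\epsilon I)$. The set $(1-\kappa)\lambda^*+\kappa\Lambda$ has relative volume at least $\kappa^J$. On it, $1-\langle\lambda,g\rangle\ge(1-\kappa)(1-\langle\lambda^*,g\rangle)$. Hence

$$\log W_n\ge\sum_{t\le n}\big[\log(1-\langle\lambda^*,g(X_t)\rangle)-\epsilon I\big]-J\log(1/\kappa).$$

The summands have mean $(1-\epsilon)I$ and are at most $\log(1+B^2)$. Fact A.1(3) gives the claim. ∎

### B.2 Proof of Lemma 2.5

Write $I=I(P)$ and take $m=\lceil20/\epsilon\rceil$. Choose $L\le\mathrm{poly}(s,m)$ with $L\ge mB^2b(s,m)$ and $L\ge m\log(2m^2L)$. Put $n=m^2L$ and $\sigma=\min(\tau,n)$. We claim that

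$$\Big(1-\frac2m\Big)\frac LI\le\mathbb E_P[\sigma]\le\Big(1+\frac2m\Big)\frac{\rho L}{I}.\tag{7}$$

Since $I\le B^2$, we have $b(s,m)\le L/(mI)$, so (5) gives the upper bound.

If $P(\tau>n)>1/m$, then $\mathbb E_P[\sigma]\ge mL\ge L/I$. Otherwise, apply Fact A.1(2) to the event $\{\tau\le n\}$. For every null $Q$,

$$\mathbb E_P[\sigma]\,\mathrm{KL}(P,Q)\ge(1-1/m)(L-\log n)-\log2\ge(1-2/m)L.$$

Taking the infimum over $Q$ proves (7).

Now $0\le\sigma\le n$ and $\mathbb E_P[\sigma]\ge1$. By Hoeffding's inequality, the average $\hat\sigma$ of $O(m^2n^2)$ independent runs is within a factor $1\pm1/m$ of $\mathbb E_P[\sigma]$, with probability at least $3/4$. Return $\hat I=L/\hat\sigma$. ∎

### B.3 Proof of Theorem 2.7

The implication (iii)⇒(i) is Theorem 3.1. For the other two, rescale so that $1\le\|a\|\le2$. Then $h(a)\in[1/B,2B]$. Let $\epsilon$ be a sufficiently small constant multiple of $1/m$.

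**(i)⇒(ii).** Given $\theta$ with $\|\theta\|\ge1/(2B)$, we show how to distinguish $h(\theta)\le1$ ("small") from $h(\theta)\ge1+\epsilon$ ("large").

If $\langle\theta,g\rangle>1$ at an atom of $Q_0$, answer "large". Otherwise $P^\theta=(1-\langle\theta,g\rangle)Q_0$ is a probability measure, as is $P^\lambda$ for every $\lambda\in\Lambda$. By (2),

$$\Delta:=\mathrm{KL}(P^\theta,Q_0)-I(P^\theta)=\min_{\lambda\in\Lambda}\mathrm{KL}(P^\theta,P^\lambda).$$

In the small case $\Delta=0$. In the large case, every $\lambda\in\Lambda$ has $\|\theta-\lambda\|\ge\epsilon/B$, because $h$ is $B$-Lipschitz. Therefore

$$\|P^\theta-P^\lambda\|_1=\mathbb E_{Q_0}|\langle\theta-\lambda,g\rangle|\ge\frac{\mathbb E_{Q_0}\langle\theta-\lambda,g\rangle^2}{B\|\theta-\lambda\|}\ge\frac{\epsilon}{B^2},$$

and Pinsker's inequality gives $\Delta\ge\epsilon^2/(2B^4)$.

The term $\mathrm{KL}(P^\theta,Q_0)$ is an explicit finite sum. Since $\mathbb E_{P^\theta}[g]=-\Sigma\theta$, (4) gives $1/(8B^4)\le I(P^\theta)\le B^2$. Lemma 2.5 with accuracy $\epsilon^2/(8B^6)$ thus separates the two cases.

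Apply this procedure to $\theta=ta$ for $t=(1+\epsilon)^i/(2B)$, $i=0,1,\ldots$. The first $t$ declared large satisfies $1<t\,h(a)<(1+\epsilon)^2$. Return $(1+\epsilon)^2/t$.

**(ii)⇒(iii).** We use smoothed finite differences, as in [21]. Let $V$ be uniform on $[-r,r]^J$ with $r=\epsilon/(JB^2)$. For almost every $z$, the gradient $\nabla h(z)$ exists, lies in $M$, and satisfies $\langle z,\nabla h(z)\rangle=h(z)$. Hence $\bar y=\mathbb E\nabla h(a+V)$ lies in $M$, and Jensen's inequality gives

$$\langle a,\bar y\rangle\ge\mathbb Eh(a+V)-rJB\ge(1-\epsilon)h(a).$$

Integrating along coordinate $j$ gives $\bar y_j=\mathbb E[h(a+V^{j,+})-h(a+V^{j,-})]/(2r)$, where $V^{j,\pm}$ is $V$ with coordinate $j$ set to $\pm r$. Sample $V$ on a fine grid and evaluate $h$ with the estimator. By Hoeffding's inequality, polynomial time suffices to find $\hat y$ with $\|\hat y-\bar y\|\le\epsilon/B$, with probability at least $1-e^{-m}$.

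Since $M$ contains the ball of radius $1/B$, we have $\hat y\in(1+\epsilon)M$. Also $\langle a,\hat y\rangle\ge(1-3\epsilon)h(a)$. Return $\hat y/(1+\epsilon)$. ∎

## C Deferred Proofs from Section 3

### C.1 Proof of Theorem 3.1

Assume first that the maximizer never fails. Set

$$\epsilon=\frac1{8m},\qquad c=\frac{1-\epsilon}{(1+\epsilon)\rho},\qquad\eta=\frac{\epsilon^4}{\rho B^2},\qquad\ell_t(w)=\log(1-c\langle w,g(X_t)\rangle).$$

Start from $w=0$. Round $t$ consists of three steps.

1. Call the maximizer on $w$ with accuracy $1+\epsilon$, obtaining $y$. If $\langle w,y\rangle>1$, replace $w$ by $w-\eta y$ and repeat. Otherwise set $w_t=w$.
2. Observe $X_t$. Compute $S_t=\sum_{i\le t}\ell_i(w_i)$ from below, with error at most $1$. Stop if the computed value is at least $L$.
3. Set $w=w_t+\eta\nabla\ell_t(w_t)$.

Each update is rounded to a fixed grid, with error at most $\eta^2/(12\rho B)$.

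**Step 1: Level.** When the loop ends, $h(w_t)\le(1+\epsilon)\rho$. Thus $1-c\langle w_t,g\rangle\ge\epsilon$ on $\mathcal X$. Under every null law $e^{S_t}$ is a positive martingale, and Ville's inequality gives level $e^{-L}$. We also obtain $\|w_t\|\le2\rho B$ and $\|\nabla\ell_t(w_t)\|\le B/\epsilon$.

**Step 2: Running time.** Fix $u\in(1-\epsilon)\Lambda$ and let $\Phi=\|w-u\|^2$. Each loop starts with $\Phi\le25\rho^2B^2$. In this range, rounding increases $\Phi$ by at most $\eta^2$. In a corrective step $\langle w-u,y\rangle>\epsilon$, because $y\in M$. So $\Phi$ changes by at most

$$-2\eta\epsilon+\eta^2B^2+\eta^2\le-\eta\epsilon.$$

Each loop therefore ends after polynomially many steps.

**Step 3: Stopping time.** By concavity of $\ell_t$, the gradient step changes $\Phi$ by at most $-2\eta(\ell_t(u)-\ell_t(w_t))+2\eta^2B^2/\epsilon^2$. Corrective steps only decrease $\Phi$, and initially $\Phi\le B^2$. Summing gives

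$$S_n\ge\sum_{t\le n}\Big(\ell_t(u)-\frac{\epsilon^2}{\rho}\Big)-\frac{B^2}{2\eta}.$$

Take $u=(1-\epsilon)\lambda^*$, where $\lambda^*$ attains (2), and suppose $I=I(P)\ge1/m$. Concavity of the logarithm gives $\mathbb E_P\ell_t(u)\ge c(1-\epsilon)I\ge(1-3\epsilon)I/\rho$. The summands thus have mean at least $(1-4\epsilon)I/\rho$. By Fact A.1(3),

$$\mathbb E_P[\tau]\le\frac{\rho}{(1-4\epsilon)I}\Big(L+1+\frac{B^2}{2\eta}+\log(1+B^2)\Big).$$

This implies (5), because $1/(1-4\epsilon)\le1+1/m$.

If $a_j$ is a coordinate of largest absolute value, then $y=\operatorname{sign}(a_j)e_j/B$ lies in $M$ and satisfies $\langle a,y\rangle\ge h(a)/(JB^2)$. So every family has a deterministic test $\tau_0$ of ratio $JB^2$.

**Step 4: Failures of the maximizer.** Run the main test and $\tau_0$ in parallel, each at level $e^{-L-2}$, and stop when either stops. Give the $j$-th call to the maximizer the parameter $8m+L+2+j$. Abandon the main test if it ever exceeds the time bound from Step 2.

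Conditionally on the entire data sequence, some call fails with probability at most $e^{-L-2}$. Outside this event, the main test agrees with an ideal run in which failed answers are replaced by correct ones. The level is therefore at most $3e^{-L-2}<e^{-L}$. The expected stopping time exceeds that of the ideal run by at most $e^{-L}\mathbb E_P[\tau_0]\le\mathrm{poly}(s,m)$. ∎

### C.2 Proof of Lemma 3.3

Write $h=h(a)\in[1/B,2B]$. Let $\tilde P$ be the law of $(X^1,\ldots,X^N)$ before the channel, so that $P_a=\tilde P\mathcal K$.

**Lower bound.** Let $\bar f=N^{-1}\sum_i\langle a,g(x^i)\rangle$. Then $\bar f\le h$ on $\mathcal X^N$. By Definition 3.2, $\bar f$ has mean zero under every null law of $G$, and it has the same distribution under $P_a$ as under $\tilde P$.

Given $Z$, the mean of $\bar f$ is $\langle a,Y\rangle=-\delta$, and its variance is at most $4B^2/N\le\delta^2$. Thus $\mathbb E\bar f=-\delta$ and $\mathbb E\bar f^2\le2\delta^2$.

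Put $W=-(1-\epsilon)\bar f/h$. Then $1+W\ge\epsilon$, so

$$\log(1+W)\ge\frac{W}{1+W}\ge W-\frac{W^2}{\epsilon}.$$

By Fact A.1(1),

$$I(P_a)\ge(1-\epsilon)\frac\delta h-\frac{2\delta^2}{\epsilon h^2}\ge(1-2\epsilon)\frac\delta h,$$

where the last step uses $2\delta B\le\epsilon^2$.

**Upper bound.** Let $x^*$ maximize $\langle a,g\rangle$, and put $v=-2B\delta\,g(x^*)/h$. Then $\|v\|\le2B^3\delta$ and $J\|v\|\le1/2$. Define $\tilde P'$ in the same way as $\tilde P$, except that the law of $Z$ is reweighted by the density $1+J\langle v,Z\rangle$.

Since $\mathbb E[ZZ^T]=\mathrm{Id}/J$, the new mean of $Z$ is $v$. Since $g(x^*)=\Pi g(x^*)+ha/\|a\|^2$, every copy satisfies

$$\mathbb E_{\tilde P'}[g(X^i)]=\frac{\Pi v}{2B}-\frac{\delta a}{\|a\|^2}=-\frac\delta h\,g(x^*).$$

Consequently each $g(X^i)$ has mean zero under

$$\tilde Q=\frac{h}{h+\delta}\,\tilde P'+\frac{\delta}{h+\delta}\,D,\qquad\text{where $D$ is the point mass at }(x^*,\ldots,x^*).$$

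By Definition 3.2(b), $\tilde Q\mathcal K$ is null for $G$.

The data processing inequality, applied to the channel from $Z$ to the copies, gives

$$\mathrm{KL}(\tilde P,\tilde P')\le-\mathbb E\log(1+J\langle v,Z\rangle)\le J\|v\|^2\le4JB^6\delta^2=\frac{\epsilon^2\delta}{2B}\le\frac{\epsilon\delta}{h}.$$

Applying it again to $\mathcal K$, and using $\tilde Q\ge\frac{h}{h+\delta}\tilde P'$, we conclude that

$$I(P_a)\le\mathrm{KL}(\tilde P,\tilde Q)\le\log\Big(1+\frac\delta h\Big)+\mathrm{KL}(\tilde P,\tilde P')\le(1+\epsilon)\frac\delta h.\qquad∎$$

### C.3 Proof of Theorem 3.4

Rescale $a$ so that $1\le\|a\|\le2$, and take $\epsilon=1/(20m)$ in (6). The constraint $G$ has size $s'\le\mathrm{poly}(s,m)$, and $P_a$ can be sampled in expected polynomial time. Lemma 3.3 gives $I(P_a)\ge\delta/(4B)$.

Apply Lemma 2.5 to $G$ with accuracy $\delta/(4B)\le\epsilon$, and return $\hat h=(1+\epsilon)^2\delta/\hat I$. The two lemmas give

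$$h(a)\le\hat h\le\frac{(1+\epsilon)^2}{(1-\epsilon)(1-2\epsilon)}\,\rho(s')\,h(a)\le\Big(1+\frac1m\Big)\rho(s')\,h(a).$$

For constant $\rho$, the median of $O(m)$ runs is a $\rho$-estimator. The upper bound on the price is Theorem 3.1. ∎

## D Deferred Proofs from Section 4

### D.1 Proof of Theorem 4.1

For $Q_0$, take $U$ and $V$ independent, each consisting of pairwise independent uniform signs on a sample space of size $O(k)$. Then $\Sigma=\mathrm{Id}$, and Assumption 2.1 holds.

For part 1, we may take $\rho>K_G$ rational. Given $A$, find a rational $C\in\mathcal R$ that maximizes $\langle A,C\rangle$ over $\mathcal R$ within a factor $1+1/m$. By Fact A.2, $C/\rho\in M$, and returning it is a $\rho$-maximizer. Theorem 3.1 applies.

The family contains copies of itself. Concatenate $N$ pairs $(u^i,v^i)$ into one pair of vectors of length $Nk$, and let $\mathcal K$ multiply each pair by its own uniform sign. This fixes every block $u^i(v^i)^T$. It gives $u^i(v^j)^T$ mean zero for $i\ne j$. Parts 2 and 3 now follow from Theorem 3.4 and Fact A.2.

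For binary data, round each coordinate independently to $\pm1$ while preserving its mean. This is the channel of [28] on the coarsest grid. It fixes binary laws, and it maps null laws to null laws because $g$ is multilinear. By data processing, restricting the null to binary laws does not change $I(P)$ when $P$ is binary. Each $P_a$ is binary, and Lemma 2.5 applies unchanged with the restricted null. So all three parts carry over. ∎

### D.2 Proof of Proposition 4.2

In each case we take $Q_0$ with $6$-wise independent coordinates. For the dyadic marginal probabilities used below, the standard finite-field construction has polynomial support.

**Part 1.** Let $g=6(x,\ xx^T-\mathrm{Id}/3)$, listing matrix entries with $i\le j$. Use the marginal with masses $3/8,1/4,3/8$ at $-2/3,0,2/3$. Then $\Sigma$ is diagonal, with entries at least $36/27$.

Let $\mathcal F$ be the same family without the linear coordinates. Multiplying each copy by its own uniform sign shows that our family contains copies of $\mathcal F$. Theorem 3.4 with $m=1$ and Fact A.3(1) give the lower bound, after decreasing $c$.

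For the upper bound, write $\langle a,g\rangle=f_1+f_2$, where $f_1$ is multilinear and $f_2$ is a combination of the terms $x_i^2-1/3$. After homogenizing with one extra sign, Fact A.3(1) finds a vertex $x$ that maximizes $f_1$ within $O(\log K)$. Consider two laws:

- Put mass $1/3$ at $x$ and mass $2/3$ at $0$. Then $\langle a,g\rangle$ has mean $f_1(x)/3$.
- Maximize $f_2$ coordinatewise and randomize all signs independently. Then $\langle a,g\rangle$ has mean $\max f_2$.

Since $h(a)\le\max f_1+\max f_2$, returning the better of the two values of $\mathbb E[g]$ is an $O(\log K)$-maximizer.

**Part 2.** Uniform sign marginals give $\Sigma=\mathrm{Id}$. In each copy, multiply $(u,v,w)$ by three signs chosen uniformly subject to having product one. A monomial that mixes copies contains exactly one factor from some copy, so it has mean zero. The family therefore contains copies of itself.

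By polarization, the maximum of a homogeneous cubic on the cube is within a factor $9/2$ of the maximum of its symmetric trilinear form. Theorem 3.4 and Fact A.3(2) give the lower bound.

For the upper bound we follow [19]. Fix optimal $u,v$ for a tensor $A$, and let $w$ be a uniform sign vector. The vector $A(u,v,\cdot)$ has $\ell_1$ norm $h(A)$. By the Paley–Zygmund inequality, $|A(u,v,w)|\ge h(A)/(2\sqrt k)$ with constant probability. Applying the maximizer of Appendix D.1 to $A(\cdot,\cdot,w)$, and repeating, gives an $O(\sqrt k)$-maximizer.

**Part 3.** Put $z_i=(x_i-p)/p$. Let $g$ list all $z_i$, and all $z_iz_j$ with $ij$ in the edge set $E$. Bernoulli$(p)$ marginals give $\Sigma\succeq\mathrm{Id}$. Disjoint unions of graphs, with the identity channel, show that the family contains copies of itself.

Choose $p\in(1/(4K),1/(2K)]$. The function

$$\sum_ix_i-\sum_{ij\in E}x_ix_j-(Kp-|E|p^2)$$

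has the form $\langle a,g\rangle$. Its maximum is the independence number minus a quantity in $[0,1/2]$. For small enough $c$, a test of ratio $O(s^c)$ would therefore approximate the independence number within $\sqrt K$, by Theorem 3.4. Fact A.3(3) completes the proof. ∎

### D.3 Proof of Theorem 4.3

Put $z=x-\mathbf 1$ and $g=2(z,\ zz^T-\mathrm{Id})$, listing matrix entries with $i\le j$. Thus $J\le2K^2$. Let $Q_0$ have independent coordinates with masses $1/3,1/2,1/6$ at $0,1,3$. The first four moments of $z_i$ are $0,1,1,3$. So $Q_0$ is null, and $\Sigma$ is block diagonal with blocks $4$ and $4\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. Hence $\Sigma\succeq\mathrm{Id}$.

On $[0,3]^K$ we have $|g_j|\le8$ and $\|g\|\le B:=12K$. Formula (3) therefore defines $Q_y$ for $\|y\|\le1/B$, and $Q_y$ can be sampled by rejection. Write $I_R$ and $\Lambda_R$ to show the dependence on $R$. Every $\Lambda_R$ lies in the ball of radius $B$.

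**Part 1.** For finite $R$, the proof of Proposition 2.4 applies with this $B$, since it bounds $\|g\|$ only on the support of $P$. Take $\epsilon=1/2$.

For $R=\infty$, let $\lambda^*$ be a limit point of dual maximizers as $R\to\infty$. It lies in $\Lambda_\infty=\bigcap_R\Lambda_R$. By Fatou's lemma, its dual value is at least $\lim_RI_R(P)\ge I_\infty(P)$. The same proof then applies, with the uniform law on $\Lambda_\infty$ in its affine hull.

**Part 2.** Let $\mu=\mathbb E_P[g]$ and $y=-\mu/(B\|\mu\|)$. The law proportional to $P+B\|\mu\|Q_y$ is null, so $I\le B\|\mu\|$. Hence some coordinate satisfies $|\mu_j|\ge\zeta:=I/(B\sqrt J)$.

For $t_i=2^{-i}R^{-2}$ with $i\ge1$, the factors $1\pm t_ig_j$ are nonnegative on $[0,R]^K$. At time $n$, form their running products for all $i\le n$, all $j$ and both signs. Stop if one of them, computed from below within a factor two, reaches $2^{i+1}J/\alpha$. This test is efficient, and it has level $\alpha$ by Ville's inequality and a union bound.

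Choose $i$ with $\zeta/256<2^{-i}\le\zeta/128$. One of the log-products has drift at least $t_i\zeta-64t_i^2\ge\zeta^2/(512R^2)$. Fact A.1(3) gives the claim.

**Part 3.** Let $\mathcal C$ be the completely positive cone, that is, the closed convex cone of finite sums $\sum_iv_iv_i^T$ with $v_i\ge0$. Given a rational symmetric $C$ with $\|C\|_F\le1$, put

$$\eta=\frac1{4B},\qquad y=2(0,-\eta C),\qquad P=Q_y.$$

Then $\|y\|\le1/(2B)$, and $P$ has mean $\mathbf 1$ and covariance $\mathrm{Id}-\eta C$.

*Step 1: If $C\in\mathcal C$ and $R\ge4B$, then $I_R(P)\le5/R^2$.* Write $C=t\,\mathbb E[VV^T]$, where $V$ is a random nonnegative unit vector and $t=\operatorname{tr}C\le\sqrt K$. Let $F$ be the law of $\mathbf 1+(R-1)V$, and let $p=\eta t/(R-1)^2$. Then

$$p\,\mathbb E_F[g]=-y+2\Big(\frac{\eta t\,\mathbb E[V]}{R-1},\ -p\,\mathrm{Id}\Big).$$

Since $\eta t\le1/(48\sqrt K)$, the vector $y'=-p\,\mathbb E_F[g]/(1-p)$ satisfies $\|y'-y\|\le1/R$. Thus $Q_{y'}$ has density at least $1/4$ with respect to $Q_0$, and $Q=(1-p)Q_{y'}+pF$ is null. Bounding relative entropy by the $\chi^2$ divergence gives

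$$\mathrm{KL}(P,Q)\le-\log(1-p)+4(y-y')^T\Sigma^{-1}(y-y')\le\frac5{R^2}.$$

In particular, $I_\infty(P)=0$.

*Step 2: If $C$ is at Frobenius distance at least $\beta$ from $\mathcal C$, then $I_R(P)\ge\beta^2/(64B^4)$ for all $R\le\infty$.* Separation gives a symmetric $A$ with $\|A\|_F=1$, $\langle A,C\rangle\le-\beta$, and $x^TAx\ge0$ for all $x\ge0$. The function

$$f(x)=x^TAx-\langle A,\mathrm{Id}+\mathbf 1\mathbf 1^T\rangle$$

has mean zero under every null law, and $\mathbb E_P[f]\ge\eta\beta$. Moreover, $f\ge-2K$ on the orthant and $|f|\le B$ on $[0,3]^K$. Apply Fact A.1(1) to $1+\kappa f$ with $\kappa=\eta\beta/(2B^2)$. This gives

$$I_R(P)\ge\kappa\eta\beta-\kappa^2B^2=\frac{\beta^2}{64B^4}.$$

*Step 3: A fast test decides approximate membership in $\mathcal C$.* Suppose an efficient test has $\mathbb E_P[\tau]\le R^{2-\gamma}q(K,1/I)$, where $q$ is a polynomial with nonnegative coefficients. Run it on $P$ for

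$$n=\Big\lceil\frac{4R^{2-\gamma}\,q(K,64B^4/\beta^2)}{1-\alpha}\Big\rceil$$

steps. In the case of Step 2, it stops with probability at least $1-(1-\alpha)/4$, by Markov's inequality. In the case of Step 1, it stops with probability at most $\alpha+\sqrt{5n/(2R^2)}$, by Pinsker's inequality. The latter is at most $\alpha+(1-\alpha)/4$ for a large enough $R\le\mathrm{poly}(K,1/\beta)$. Repetition distinguishes the two cases in time $\mathrm{poly}(K,1/\beta)$.

For a test on the orthant, omit the factor $R^{2-\gamma}$ from $n$ and use $I_\infty(P)=0$ in the case of Step 1.

*Step 4: Reduction from clique.* Let

$$S=\Big\{C\in\mathcal C:\sum_{i,j}C_{ij}\le1\Big\}=\operatorname{conv}\Big\{xx^T:x\ge0,\ \sum_ix_i\le1\Big\}.$$

This set lies in the Frobenius unit ball. It contains the full-dimensional simplex with vertices $0$, $e_ie_i^T$ and $(e_i+e_j)(e_i+e_j)^T/4$ for $i<j$. The barycentric coordinates of this simplex are $O(K)$-Lipschitz, so $S$ contains a ball of radius $\Omega(K^{-3})$ about the simplex's centroid.

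Accept $C$ if $\|C\|_F\le1$, $\sum_{i,j}C_{ij}\le1$, and Step 3 reports membership in $\mathcal C$. With high probability, points of $S$ are accepted. An accepted point is within $\beta$ of some $C'\in\mathcal C$ with $\sum_{i,j}C'_{ij}\le1+K\beta$. Rescaling $C'$ shows that it is within $(K+1)\beta$ of $S$.

Fact A.4 now lets us maximize linear functions over $S$ to inverse polynomial accuracy. For the adjacency matrix of a graph with clique number $\omega$, the maximum is $1-1/\omega$ [24]. Accuracy $1/(3K^2)$ determines $\omega$, so $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
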